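# Early stopping cannot replace the ℓ₂ penalty on the ℓ₁-ball: sharp lower bounds and a characterization of Euclidean balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact worst-case asymptotic coefficient error of the algorithm of De Vito, Umanità and Villa (2011) as a function of its a priori stopping rule, under their conditions on the other parameters. Without the $\ell_2$ penalty, the algorithm can be arbitrarily slow even for noiseless data, an independent dictionary, and a one-term target inside the ball that satisfies every source condition. For the unit-step projected Landweber iteration in infinite dimension, all rates are likewise lost on every closed convex set that contains the origin and has dense span, except centred balls and the whole space.

*Keywords:* Learning theory, Early stopping, Source conditions, Projected Landweber iteration

*MSC:* 65J20, 62G08, 68T05

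## 1. Introduction

This paper asks how early one may stop the learning algorithm of De Vito et al. (2011). That algorithm runs projected gradient descent on an $\ell_1$-ball, for the empirical error penalized by $\lambda\|\beta\|_2^2$. Its output converges almost surely to the regression vector of least $\ell_2$-norm in the ball, provided that $\lambda$ vanishes slowly and enough iterations are made. Their proof requires many more than $1/\lambda$ iterations.

The unconstrained theory suggests that this requirement is wasteful. Gradient descent finds the least-norm solution with no penalty at all, and a source condition on that solution gives a rate of convergence (Engl et al. (1996); Yao et al. (2007)). In linear regression, early stopping matches or improves on ridge regression up to constants (Ali et al. (2019); Wu et al. (2025)). Source conditions also give rates for constrained Tikhonov regularization (Neubauer (1988)) and for a dual gradient method (Jin (2022)). Rates for $\ell_1$-penalized minimizers are given in Chen et al. (2017) and Rastogi et al. (2026). One might therefore hope to stop much sooner, or to drop the penalty, at least for smooth solutions.

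We show that neither is possible in general. First, stopping when $\lambda$ times the sum of the steps equals $\theta$ leaves a worst-case asymptotic relative error of exactly $e^{-\theta}$. Second, for any radius larger than the $\ell_1$-norm of the target, a lower bound of the same form holds, up to an arbitrarily slowly vanishing factor, on a single identifiable model satisfying every source condition. Third, the obstruction is not special to the $\ell_1$-ball. Among closed convex sets containing the origin and having dense span, only centred Euclidean balls and the whole space preserve the Landweber theory.

The closest earlier results concern convergence of the unpenalized iteration to some solution. This holds weakly on a general convex set (Eicke (1992)) and in norm on the $\ell_1$-ball (Daubechies et al. (2008)). Norm convergence fails for a specially constructed cone (Hundal (2004)). It is classical that alternating projections can miss the nearest solution, a defect corrected by the method of Boyle and Dykstra (1986). They can also be arbitrarily slow from a badly chosen starting point (Bauschke et al. (2009)). In our slow examples the constraint is prescribed, and the same iteration converges geometrically once the projection is removed.

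Section 2 fixes the setting and Section 3 states the results. Sections 4 to 6 contain the proofs, which use some standard facts collected in Appendix A.

## 2. The model

We use the framework of De Vito et al. (2011). Fix $\kappa>0$. A *model* consists of a countable dictionary $(\varphi_s)_{s\in\Gamma}$ on an input space $\mathcal X$ and a random pair $(X,Y)$ such that

$$\sum_s\|\varphi_s(x)\|^2\le\kappa,\qquad Y=f_{\beta^*}(X)+W,\qquad f_\beta:=\sum_s\beta_s\varphi_s .$$

Here $\beta^*\in\ell^1(\Gamma)$, and the noise is conditionally centred and satisfies their exponential moment condition (3). The model is *noiseless* if $W=0$, and *finite* if $\mathcal X$ and $\Gamma$ are finite. All our examples have real outputs. Norms without a subscript are Hilbert norms.

Let $\mathcal C=\{\beta\in\ell^2(\Gamma):f_\beta(X)=f_{\beta^*}(X)\text{ a.s.}\}$, and let $\beta^\dagger$ be its element of least norm. Put

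$$B_R=\{\beta:\|\beta\|_1\le R\},\qquad R_\infty=\min_{\mathcal C}\|\beta\|_1,\qquad R_0=\|\beta^\dagger\|_1 .$$

For $R\ge R_\infty$, the target $\beta_R^\dagger$ is the element of least norm in $\mathcal C\cap B_R$.

Given $n$ independent observations, let $F_n(\beta)=\frac1{2n}\sum_i\|f_\beta(X_i)-Y_i\|^2$. The iterates $\beta^m=\beta^m_{\lambda,R,n}$ are

$$\beta^0=0,\qquad \beta^{m+1}=P_R\big[(1-\lambda\gamma_m)\beta^m-\gamma_m\nabla F_n(\beta^m)\big],\tag{1}$$

where $P_R$ is the projection onto $B_R$. The steps $\gamma_m$ may depend on $n$. We write

$$\tau_m=\sum_{j<m}\gamma_j,\qquad \pi_m=\prod_{j<m}(1-\lambda\gamma_j).$$

Theorem 1 of De Vito et al. (2011) assumes

$$\lambda_n\in(0,1],\quad\lambda_n\to0,\quad\frac{\sqrt n\,\lambda_n}{\log n}\to\infty,\quad 0<\inf_{n,m}\gamma_m\le\sup_{n,m}\gamma_m<\frac2{1+\kappa},\tag{2}$$

and provides a sequence $m_n$ for which $\beta^{m_n}_{\lambda_n,R,n}\to\beta_R^\dagger$ almost surely.

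Finally, let $\Sigma$ be the positive operator with $\langle\Sigma\beta,\beta\rangle=\mathbf E\|f_\beta(X)\|^2$. A *source condition* requires the target to lie in the range of $\psi(\Sigma)$, for a given bounded function $\psi$ that is positive on $(0,\|\Sigma\|]$. A sum of two eigenvectors with positive eigenvalues satisfies every source condition.

## 3. Lower bounds for selection

**Theorem 1.** *Fix parameters satisfying (2) and a sequence $m_n\to\infty$. Put $\theta=\liminf_n\lambda_n\tau_{m_n}\in[0,\infty]$, and let $\varepsilon>0$.*

*(i) For every model and every $R\ge R_\infty$, with probability 1,*

$$\limsup_n\|\beta^{m_n}_{\lambda_n,R,n}-\beta_R^\dagger\|\le e^{-\theta}\|\beta_R^\dagger\|.$$

*(ii) There is a finite noiseless model with $R=R_\infty=R_0>0$ for which, with probability 1,*

$$\limsup_n\|\beta^{m_n}_{\lambda_n,R,n}-\beta_R^\dagger\|\ge(e^{-\theta}-\varepsilon)\|\beta_R^\dagger\|.$$

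*(iii) Replace $\lambda_n$ by $0$. In every noiseless model with $R\ge R_\infty$, almost surely all iterates have norm at most $2\|\beta_R^\dagger\|$. There is a finite noiseless model with $R=R_\infty>0$ for which, with probability 1,*

$$\liminf_n\|\beta^{m_n}_{0,R,n}\|\ge(2-\varepsilon)\|\beta_R^\dagger\|.$$

**Remark 1.** Part (i) is essentially contained in the proof of De Vito et al. (2011). Part (ii) shows that neither its exponent nor its constant can be improved. In that example the Lasso, elastic-net and Tikhonov targets coincide. Even so, when $\theta=0$, a feature absent from the target receives a coefficient almost as large as the norm of the target.

The dictionaries in Theorem 1 are linearly dependent. The next result shows that independence, sparsity and smoothness together do not remove the obstruction.

**Theorem 2.** *Let $R>1$ and $\varepsilon_n\to0$. There are constants $h,\lambda_0>0$ and a noiseless model in which $\Sigma$ is injective, $\beta^*$ is a vector of the canonical basis, and $\beta^*$ is a sum of two eigenvectors of $\Sigma$, such that the following holds. With probability 1, for all sufficiently large $n$,*

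$$\varepsilon_n\pi_m\le\|\beta^m_{\lambda,R,n}-\beta^*\|\le\pi_m+2\lambda/h\tag{3}$$

*simultaneously for all $m\ge0$, all $\lambda\in[0,\lambda_0]$ and all steps in $(0,2]$. On the same samples, iteration (1) with $\lambda=0$ and without $P_R$ has error at most $e^{-h\tau_m/2}$.*

**Remark 2.** Since (3) is simultaneous, it covers data-dependent steps and stopping rules. For $\lambda=0$, even the best iterate has error at least $\varepsilon_n$. For $\lambda_n\to0$, the choice $\varepsilon_n=1/\log(n+1)$ shows that an error $O(n^{-\alpha})$ requires $\lambda_n\tau_{m_n}\ge(\alpha-o(1))\log n$. These bounds concern the coefficients, and we make no claim about prediction rates.

### 3.1. Other constraints

Let $K$ be a closed convex subset of a real separable Hilbert space $H$. For an operator $A$ with $\|A\|\le1$ and data $y$, the projected Landweber iteration is

$$x^0=0,\qquad x^{m+1}=P_K\big[x^m+A^*(y-Ax^m)\big].\tag{4}$$

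Call $K$ *round* if it is $H$ or a closed ball centred at $0$.

**Theorem 3.** *Assume that $\dim H\ge3$, that $0\in K$, and that the linear span of $K$ is dense.*

*(i) If $K$ is round and $y\in A(K)$, then (4) coincides with the unconstrained Landweber iteration.*

*(ii) If $K$ is not round, there are $A$ of rank at most 4 and $x^\dagger\in K$, a sum of two eigenvectors of $A^*A$ with positive eigenvalues, such that for $y=Ax^\dagger$ the iterates converge to a point different from $x^\dagger$.*

*(iii) Suppose that $K$ is not round and $\dim H=\infty$. Let $\varepsilon(\delta)\to0$ as $\delta\downarrow0$. There are an injective Hilbert–Schmidt operator $A$ and $x^\dagger\in K$, a sum of two eigenvectors of $A^*A$, with these properties:*

- *for $y=Ax^\dagger$, we have $\|x^m-x^\dagger\|\ge\varepsilon(1/m)$ for all large $m$;*
- *for every small $\delta>0$, there are data with $\|y-Ax^\dagger\|\le\delta$ and $\inf_m\|x^m-x^\dagger\|\ge\varepsilon(\delta)$.*

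In (ii), $x^\dagger$ is orthogonal to $\ker A$, so it is the solution of least norm. Under the hypotheses of the theorem, (4) therefore selects the least-norm solution of every solvable problem if and only if $K$ is round.

Part (iii) applies to $\ell_1$-balls and to the cone of nonnegative functions in $L^2(0,1)$. On the same examples, constrained Tikhonov regularization with $\lambda=\delta$ has error $O(\sqrt\delta)$, since $x^\dagger\in K\cap\operatorname{ran}A^*$ (Neubauer (1988)). Any rate theorem for (4) on these sets thus needs a hypothesis beyond a source condition on $x^\dagger$.

## 4. Proof of Theorem 1

We turn the initial error through a large angle by many small projections, losing almost none of its length. This device is familiar from Hundal (2004). Here it has to be realized by one quadratic function on an $\ell_1$-ball.

In this section, the *iterates for $F$* satisfy $\beta^{m+1}=P_R[\beta^m-\gamma_m\nabla F(\beta^m)]$, with steps in $(0,2]$. We first need a two-time-scale estimate, in the spirit of Attouch and Czarnecki (2010).

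**Lemma 1.** *Let $S\subset B_R\subset\mathbb R^d$ be closed and convex. Let $g,L$ be convex quadratic functions with $g=0$ on $S$ and $g\ge c\operatorname{dist}(\cdot,S)^2$ on $B_R$, where $c>0$. Let $z,z'\in S$, and assume that $\nu(p):=p-z'-\nabla L(p)$ satisfies*

$$\langle\nu(p),q-p\rangle\le0\qquad\text{for all }p\in[z,z'],\ q\in S.\tag{5}$$

*Suppose $0<\eta\le\frac12$ and $\|\nabla^2(g+\eta L)\|\le\frac12$. Put $z^m=z'+\prod_{j<m}(1-\eta\gamma_j)(z-z')$. Then the iterates for $g+\eta L$, from any $\beta^0\in B_R$, satisfy*

$$\|\beta^m-z^m\|^2\le\|\beta^0-z\|^2+C\eta^2\tau_m,\qquad C=\frac{\max_{[z,z']}\|\nu\|^2}{2c}+2\|z-z'\|^2 .$$

*Proof.* Write $\gamma=\gamma_m$, $\beta=\beta^{m+1}$ and $\rho=\operatorname{dist}(\beta,S)$. By (A.2) and the convexity of $L$,

$$\|\beta-z^m\|^2\le\|\beta^m-z^m\|^2-2\gamma c\rho^2-2\gamma\eta\langle\nabla L(z^m),\beta-z^m\rangle .$$

Since $z^{m+1}-z^m=-\gamma\eta(\nu(z^m)+\nabla L(z^m))$, it follows that

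$$\|\beta-z^{m+1}\|^2\le\|\beta^m-z^m\|^2-2\gamma c\rho^2+2\gamma\eta\langle\nu(z^m),\beta-z^m\rangle+\gamma^2\eta^2\|z-z'\|^2 .$$

By (5), the scalar product is at most $\|\nu(z^m)\|\rho$. Maximize over $\rho$ and sum over $m$. □

**Proposition 1.** *Let $0<\varepsilon<\frac14$ and $\bar z\in\{e_1+e_2,\,2e_1\}$, where $(e_i)$ is the canonical basis. There are a convex quadratic $F\ge0$ on some $\mathbb R^d$, points $\beta^*,z\in B_4$ and a number $\bar\tau$ such that:*

*(a) $\|\beta^*-e_1\|\le\varepsilon$ and $\|z-\bar z\|\le\varepsilon$. The zeros of $F$ form the line through $\beta^*$ and $z$, and each has coordinate sum 4.*

*(b) $\beta^*$ has least norm among the zeros in $B_4$. If $\bar z=e_1+e_2$, then $\beta^*\perp z-\beta^*$.*

*(c) For $R=4$ and any steps in $(0,2]$, the iterates for $F$ started at $0$ satisfy $\|\beta^m-z\|\le\varepsilon$ whenever $\tau_m\ge\bar\tau$.*

*Proof.* **The polygon.** Fix $N\ge3$ with $\cos^N(\pi/N)>1-\varepsilon/2$. For $\omega\in[\pi/4,\pi]$, put $\alpha=\omega/N$, $x^*=(1,0)$ and

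$$u_j=(-\cos j\alpha,\ \sin j\alpha),\qquad \ell_j(x)=\langle x-x^*,(\sin j\alpha,\ \cos j\alpha)\rangle .$$

Thus $\ell_i(x^*+ru_j)=r\sin((j-i)\alpha)$.

Let $D$ be a large integer, and write $\beta=(x,y,\zeta)\in\mathbb R^2\times\mathbb R^N\times\mathbb R^D$. Let $\mathcal A_0$ be the affine space on which all entries of $\zeta$ are equal and the coordinates of $\beta$ sum to 4. For $1\le j\le N$ define

$$t_j(\beta)=D^j\sum_{i\ge j}y_i-\ell_j(x),\qquad\mathcal A_j=\mathcal A_{j-1}\cap\{t_j=0\}.$$

The set $S_j=\mathcal A_j\cap B_4$ consists of the nonnegative points of $\mathcal A_j$.

For $0\le j\le N$, let $E_j(x)$ be the unique point of $\mathcal A_j$ with first block $x$ and with $y_i=0$ for $i>j$. For $j\ge1$, its other $y$-entries are

$$y_j=D^{-j}\ell_j(x),\qquad y_i=D^{-i}\ell_i(x)-D^{-i-1}\ell_{i+1}(x)\quad(i<j).\tag{6}$$

The point $\beta^*=E_j(x^*)$ does not depend on $j$, and $E_j=E_{j-1}$ on the line $x^*+\mathbb Ru_j$. Put $U_j=E_j(x^*+u_j)-\beta^*$.

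Let $z_0=\beta^*+U_0=E_0(0)$, so that $\|z_0\|=4/\sqrt D$. Let $z_j=\beta^*+r_jU_j$ be the orthogonal projection of $z_{j-1}$ onto $\beta^*+\mathbb RU_j$, with $r_0=1$. As $D\to\infty$, uniformly in $\omega$,

$$\|\beta^*-e_1\|\to0,\qquad\|U_j-(u_j,0,0)\|\to0,\qquad r_j\to\cos^j\alpha .\tag{7}$$

By (6) and (7), $z_j\in S_j$ for large $D$.

**Moving along one side.** For $1\le j\le N$, put

$$\Delta_j=z_{j-1}-z_j,\qquad a_j=t_j(z_{j-1})=r_{j-1}\sin\alpha,\qquad L_j=\frac{\|\Delta_j\|^2}{2a_j^2}\,t_j^2 .$$

We check (5) for $S_{j-1}$, $L_j$, $z=z_{j-1}$ and $z'=z_j$. At $p=z_j+s\Delta_j$, with $0\le s\le1$, we have $\nu(p)=s\nu_j$, where

$$\nu_j=\Delta_j-\frac{\|\Delta_j\|^2}{a_j}\nabla t_j .$$

This vector is orthogonal to $\Delta_j$ and $U_j$. Hence it is orthogonal to the plane $E_{j-1}(\mathbb R^2)$, which contains $p$.

Every $q\in S_{j-1}$ has the form $E_{j-1}(x)+\sum_{i\ge j}y_iv_i$ with $y_i\ge0$. Here $v_i$ has entry 1 at $y_i$, compensated by $-1$ at $y_{j-1}$ if $j\ge2$, and by $-1/D$ at each entry of $\zeta$ if $j=1$. For large $D$,

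$$\langle\nu_j,v_i\rangle\le\sqrt2\,\|\Delta_j\|-D^j\|\Delta_j\|^2/a_j<0,$$

because $\|\Delta_j\|$ and $a_j$ both tend to $\cos^{j-1}\alpha\,\sin\alpha>0$. This proves (5).

We add a last stage with $L_{N+1}=y_N^2/2$ and $z_{N+1}=z_N$, for which $\nu=0$.

**Choice of $\omega$ and $D$.** If $\bar z=2e_1$, take $\omega=\pi$. If $\bar z=e_1+e_2$, note that $\langle\beta^*,U_N\rangle$ is continuous in $\omega$ and tends uniformly to $-\cos\omega$. It therefore vanishes at some $\omega=\omega_D\to\pi/2$, which we choose. Put $z=z_N$. Fix $D$ so large that the preceding statements hold, the inequalities in (a) hold, $\langle\beta^*,U_N\rangle\ge0$, and $(N+2)\|z_0\|\le\varepsilon$.

**The function.** Let $F_{(0)}=\frac18\operatorname{dist}(\cdot,\mathcal A_0)^2$ and $F_{(j)}=F_{(j-1)}+\eta_jL_j$. We choose $\eta_j>0$ and $\bar\tau_j$ inductively so that the Hessian has norm less than $\frac12$, and the iterates for $F_{(j)}$ started at $0$ satisfy

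$$\|\beta^m-z_j\|\le(j+1)\|z_0\|\qquad\text{whenever }\tau_m\ge\bar\tau_j .\tag{8}$$

For $j=0$ this holds with $\bar\tau_0=0$, since $z_0$ is a fixed point.

Assume (8) for $j-1$, and consider the iterates for $F_{(j-1)}+\eta L_j$. Let $k$ be the first index with $\tau_k\ge\bar\tau_{j-1}$. By (A.1),

$$\|\beta^k-z_{j-1}\|\le j\|z_0\|+O(\eta).$$

Let $l$ be the first index with $\tau_l-\tau_k\ge\eta^{-3/2}$. By (A.3), Lemma 1 applies from index $k$ with $g=F_{(j-1)}$. It gives $\|\beta^l-z_j\|\le j\|z_0\|+o(1)$ as $\eta\to0$, uniformly in the steps. Since $z_j$ is a fixed point, this distance does not increase afterwards. Thus (8) holds for small $\eta_j$, with $\bar\tau_j=\bar\tau_{j-1}+2+\eta_j^{-3/2}$.

The function $F=F_{(N+1)}$ satisfies (c), and its zero set is $\beta^*+\mathbb RU_N$. A point $\beta^*+rU_N$ has $y_{N-1}=rD^{1-N}\sin\alpha$, so it can lie in $B_4$ only if $r\ge0$. Together with the choice of $\omega$ and $D$, this gives (a) and (b). □

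*Proof of Theorem 1.* (i) Let $\hat\beta_n$ minimize $F_n+\frac{\lambda_n}2\|\cdot\|^2$ on $B_R$. Under (2), $\hat\beta_n\to\beta_R^\dagger$ almost surely. This follows by letting $m\to\infty$ in Proposition 1 of De Vito et al. (2011) and using their Corollary 2 and equation (19).

Once $\lambda_n\le\frac12$, step $j$ of (1) has Lipschitz constant at most $1-\lambda_n\gamma_j$ and fixes $\hat\beta_n$. Hence $\|\beta^{m_n}-\hat\beta_n\|\le e^{-\lambda_n\tau_{m_n}}\|\hat\beta_n\|$, which proves (i).

(ii) Apply Proposition 1 with $\bar z=e_1+e_2$ and a small $\varepsilon'$. Write

$$F(\beta)=\frac1{2J}\sum_{i=1}^J\langle b_i,\beta-\beta^*\rangle^2 .$$

Multiplying $F$ by a small constant amounts to shortening the steps, so it only changes $\bar\tau$. We may therefore assume $\|b_i\|^2\le\min\{\kappa,\frac14\}$.

Take $X$ uniform on $\{1,\dots,J\}$, $f_\beta(i)=\langle b_i,\beta\rangle$ and $Y=f_{\beta^*}(X)$. By (a) and (b), $\beta^\dagger=\beta^*$ and $R_\infty=R_0=4$. Almost surely $\nabla F_n\to\nabla F$ uniformly on $B_4$, and eventually $F/2\le F_n\le2F$.

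Let $k_n$ be the first index with $\tau_{k_n}\ge\bar\tau$. These indices are bounded. By (c) and (A.1), eventually

$$\|\beta^{k_n}-z\|\le2\varepsilon'.\tag{9}$$

We may assume $\theta<\infty$ and pass to a subsequence on which $\lambda_n\tau_{m_n}\to\theta$. Apply Lemma 1 from index $k_n$ with

$$S=\mathcal C\cap B_4,\qquad g=F_n,\qquad L=\tfrac12\|\cdot\|^2,\qquad\eta=\lambda_n,\qquad z'=\beta^* .$$

Condition (5) holds because $\nu=-\beta^*$ is orthogonal to the line $\mathcal C$. The constant $c$ can be taken independent of $n$, since $F_n\ge F/2$. As $\lambda_n^2\tau_{m_n}\to0$, along the subsequence we obtain

$$\limsup\|\beta^{m_n}-\beta^*-e^{-\theta}(z-\beta^*)\|\le2\varepsilon' .$$

Since $\|z-\beta^*\|\ge1-2\varepsilon'$ and $\big|\|\beta^*\|-1\big|\le\varepsilon'$, part (ii) follows for small $\varepsilon'$.

(iii) With no noise and $\lambda=0$, the point $\beta_R^\dagger$ is fixed by (1). Hence $\|\beta^m-\beta_R^\dagger\|\le\|\beta_R^\dagger\|$, which gives the upper bound. For the lower bound, repeat the construction with $\bar z=2e_1$, so that $\beta_4^\dagger=\beta^*$. Estimate (9) still holds, and it persists for all later iterates because $z$ is fixed. Their norms are therefore at least $2-3\varepsilon'$. □

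## 5. Proof of Theorem 2

The unconstrained path will leave the ball for a short time. The projection then creates an error in a new direction, and subsequent steps spread this error over the features seen in the sample. Only the penalty reduces its total mass.

**The path.** For $V>1$, the function

$$N_V(t)=1+\tfrac12\big((V-1)e^{-t}-(V+1)e^{-2t}\big),\qquad t\ge0,$$

has maximum $1+(V-1)^2/(8(V+1))$. This maximum increases continuously from 1 to $\infty$. For $\delta\in[0,1]$, let $V_\delta$ be the value for which it equals $R+\delta$. Fix an integer $D>V_1^2$ and a time $T>0$ with

$$\sqrt{D+1}\,e^{-T}\le(R-1)/4 .$$

Below, $C$ denotes constants depending only on $R$. We take $\delta>0$ sufficiently small in terms of $R$, and put $V=V_\delta$.

The coefficient space is $\mathbb R^{1+D}\oplus\ell^2(\mathbb N)$. We call the first summand the *head*. Let $\beta^*$ be its first basis vector, and let $\mathbf 1$ be the indicator of its other $D$ coordinates. On those coordinates, choose a unit vector $v$ with entries at least $1/C$ and sum $V$. A suitable normalized vector $(1,r,\dots,r)$ will do. Put

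$$b=\sqrt{D-V^2},\qquad w=\frac{Vv-\mathbf 1}b,\qquad g_1=\frac{\beta^*+v}{\sqrt2},\qquad g_2=\frac{\beta^*-v}{\sqrt2}.$$

Complete $w,g_1,g_2$ to an orthonormal basis $w,g_1,\dots,g_D$ of the head. The curve

$$x(t)=\beta^*-(e^{-2t}g_1+e^{-t}g_2)/\sqrt2$$

has positive head entries for $t>0$, and $\|x(t)\|_1=N_V(t)$. By the choice of $T$, this norm attains its maximum before time $T$.

**The dictionary.** Put $h=\min\{\delta^2,\kappa/(4D)\}$, $\lambda_0=h\delta^2$, $h_1=2h$, and $h_k=h$ for $2\le k\le D$. For a coefficient vector $\beta$, write $a=\langle w,\beta\rangle$, and let $(\xi_i)_{i\ge1}$ be its component in $\ell^2(\mathbb N)$.

The input takes the value $i\ge1$ with probability $p_i>0$, where $\sum p_i\le\frac12$. We choose these probabilities at the end. Otherwise the input takes one of the values $-1,\dots,-D$, each with the same probability $p\ge1/(2D)$. Define the dictionary by

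$$f_\beta(-k)=\sqrt{h_k/p}\,\langle g_k,\beta\rangle,\qquad f_\beta(i)=\sqrt h\,(a-\xi_i),$$

and set $Y=f_{\beta^*}(X)$. Then $\sum_s\varphi_s^2\le4Dh\le\kappa$. Moreover $\Sigma g_k=h_kg_k$ and $\beta^*=(g_1+g_2)/\sqrt2$. If $f_\beta=0$, then all $\langle g_k,\beta\rangle$ vanish and all $\xi_i$ equal $a$, which forces $\beta=0$. Thus $\Sigma$ is injective.

Each $g_k$ is also an eigenvector of $\nabla^2F_n$. Call its eigenvalue $\hat h_k$. Almost surely, for large $n$,

$$|\hat h_k-h_k|\le h\delta^2\qquad(1\le k\le D).\tag{10}$$

**Proposition 2.** *There is $c_0>0$, independent of $(p_i)$, with the following property. Suppose that (10) holds, and let $I_n=\max\{0,X_1,\dots,X_n\}$. Then for all $m$, all $\lambda\in[0,\lambda_0]$ and all steps in $(0,2]$,*

$$\|\beta^m-\beta^*\|\ge c_0\,\pi_m/\sqrt{1+I_n}.$$

*Proof.* An iterate depends on finitely many steps, so we may assume $\tau_m\to\infty$. Put $t_m=h\tau_m$, and let $m_T$ be the first index with $t_m\ge T$.

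Let $\bar\beta^m$ be the iterates without projection. They lie in $\operatorname{span}(g_1,g_2)$. They form an Euler scheme for $x(t)$, with time steps at most $2\delta^2$ and coefficient errors at most $2\delta^2$. Hence $\|\bar\beta^m-x(t_m)\|_1\le C\delta^2$ for $m\le m_T$, and

$$R+\delta/2\le\max_{m\le m_T}\|\bar\beta^m\|_1\le R+2\delta .\tag{11}$$

For $m\le m_T$, the points $\frac R{R+2\delta}\bar\beta^m$ lie in $B_R$ and satisfy (1) up to an error $C\delta h\gamma_m$ per step. By (A.1),

$$\|\beta^m-x(t_m)\|\le C\delta\qquad(m\le m_T).\tag{12}$$

Let $\hat p_i$ be the empirical frequencies. Before projection, a step of length $\gamma$ acts on $(a,\xi)$ by

$$a\mapsto(1-\gamma\lambda)a-\gamma h\sum_i\hat p_i(a-\xi_i),\qquad\xi_i\mapsto(1-\gamma\lambda)\xi_i+\gamma h\hat p_i(a-\xi_i).\tag{13}$$

This map preserves nonnegativity and multiplies the mass $M=a+\sum_i\xi_i$ by exactly $1-\gamma\lambda$. On nonnegative vectors, the new value of $a$ is at least $e^{-3\gamma h}a$.

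The projection at step $m$ is soft thresholding at some level $\mu_m\ge0$. Put $\Lambda_m=\sum_{j<m}\mu_j$. We claim that for $m\le m_T$ the head of $\beta^m$ lies in $\operatorname{span}(g_1,g_2,w)$, that $\xi^m\ge0$, and that

$$b\,e^{-3t_m}\Lambda_m\le a^m\le M^m\le b\,\Lambda_m .\tag{14}$$

This is clear for $m=0$. Suppose it holds for some $m<m_T$. By (12), $a^m\le C\delta$, so (14) gives $M^m\le C\delta$. The point to be projected therefore has $\ell_1$-norm at most $N_V(t_{m+1})+C\delta$.

If $\mu_m>0$, it follows that $N_V(t_{m+1})\ge1$, and hence

$$\log\frac{V+1}{V-1}\le t_{m+1}\le T+1 .$$

On this interval all head entries of $x(t)$ are at least $1/C$. By (12), all head entries of $\beta^{m+1}$ are positive. Thresholding thus subtracts from the head exactly

$$\mu_m(\beta^*+\mathbf 1)=\mu_m(\beta^*+Vv-bw).$$

This is trivially true also when $\mu_m=0$. So the projection increases $a$ by $b\mu_m$, and it shrinks the $\xi_i$ while keeping them nonnegative. With (13), this proves the claim for $m+1$.

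The same description shows that the head of $\beta^m-\bar\beta^m$ has $\ell_1$-norm at most $C\Lambda_m$. Since $\beta^m\in B_R$, (11) gives $\Lambda_{m_T}\ge\delta/C$. By (12) and (14),

$$\delta/C\le M^{m_T}\le C\delta .$$

After $m_T$ the projection never acts. Indeed, under unprojected steps, for $k=1,2$, the quantity $|\langle g_k,\beta^m-\beta^*\rangle|$ stays below the larger of $\lambda/\hat h_k$ and its value at $m_T$. The vector $(a,\xi)$ stays nonnegative, and its mass does not increase. Therefore

$$\|\beta^m\|_1\le1+\sqrt{D+1}\,e^{-T}+C\delta<R .$$

Consequently $M^m\ge\pi_m\delta/C$ for $m\ge m_T$. Since $\xi_i^m=0$ for $i>I_n$, the Cauchy–Schwarz inequality gives

$$\|\beta^m-\beta^*\|\ge M^m/\sqrt{1+I_n}.$$

For $m\le m_T$, (12) gives $\|\beta^m-\beta^*\|\ge e^{-T-1}/\sqrt2-C\delta$, a positive constant. □

*Proof of Theorem 2.* Choose integers $n_i\ge1$ such that $\varepsilon_n\le c_0/\sqrt{1+i}$ for $n\ge n_i$, and put $p_i=2^{-i-1}/n_i$. By the Borel–Cantelli lemma, almost surely only finitely many values $i$ occur among the first $n_i$ inputs. Also $I_n\to\infty$ almost surely. Hence eventually $n\ge n_{I_n}$, and Proposition 2 gives the lower bound in (3).

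The vector $\sum_{k=1}^2\frac{\hat h_k}{\hat h_k+\lambda}\frac{g_k}{\sqrt2}$ has norm at most 1 and is within $2\lambda/h\le2\delta^2$ of $\beta^*$. It lies in $B_R$ and is fixed by (1). Step $j$ has Lipschitz constant at most $1-\lambda\gamma_j$, so the upper bound follows. The last assertion holds because $\hat h_1,\hat h_2\ge h/2$. □

## 6. Proof of Theorem 3

In this section $\Sigma=A^*A$. We construct $0\le\Sigma\le I$ and take $A=\Sigma^{1/2}$. For $y=Ax'$, iteration (4) becomes

$$x^{m+1}=P_K[x^m-\Sigma(x^m-x')],$$

which we call the *iteration for $(\Sigma,x')$*. We use the dense subspace $\mathcal D$ and the internal points of Lemma 2 in the Appendix. In finite dimension these are simply $H$ and the interior points of $K$.

*Proof of (i).* For $x'\in K$, the unconstrained iterates $(I-(I-\Sigma)^m)x'$ have norm at most $\|x'\|$. They therefore lie in $K$. □

*Proof of (ii).* We arrange for the projection to act exactly once. Let

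$$T(x)=\{p:\langle p,x-p\rangle>0\}$$

be the open ball with diameter $[0,x]$.

Suppose that $T(x)\subset K$ for every $x\in K$. Then a point of $K$ remains in $K$ when it is turned through an angle $\alpha<\pi/2$ and multiplied by $\cos\alpha$. Since $\cos^N(\omega/N)\to1$ for every $\omega$, the set $K$ contains the centred ball of radius $\|x\|$ for each $x\in K$. So $K$ is round, contrary to assumption.

Hence there are $x\in K$ and $p\in T(x)\setminus K$. By density we may take $x$ internal and $p\in\mathcal D$. Let $p_\infty$ be the last point of $K$ on the segment from $x$ to $p$. Then $p_\infty\ne x$, so $[p_\infty,p]\subset T(x)$. Choose $p_j\in(p_\infty,p]$ tending to $p_\infty$, and put $\nu_j=p_j-P_Kp_j$. These vectors are nonzero and tend to 0.

Since $0,x\in K$,

$$\langle\nu_j,p_j\rangle>0,\qquad\langle\nu_j,x-p_j\rangle<0<\langle p_j,x-p_j\rangle .$$

Thus $\nu_j$ and $p_j$ are linearly independent.

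Let $E_0\subset\mathcal D$ be a three-dimensional subspace containing $x$ and $p$. Countably many planes cannot cover an open subset of $E_0$. We can therefore choose an internal point $x^\dagger\in E_0$ near $x$ such that $[p_\infty,p]\subset T(x^\dagger)$ and $x^\dagger\notin\operatorname{span}(p_j,\nu_j)$ for every $j$.

The component $\nu_j^\perp$ of $\nu_j$ orthogonal to $\operatorname{span}(x^\dagger,p_j)$ is then nonzero. Baire's theorem in $\mathcal D$ gives $w\in\mathcal D$ with $\langle w,\nu_j^\perp\rangle\ne0$ for all $j$. Let $w_j$ be the normalized component of $w$ orthogonal to $\operatorname{span}(x^\dagger,p_j)$. Then $\langle w_j,\nu_j\rangle\ne0$, and all $w_j$ lie in the fixed space $E=E_0+\mathbb Rw$. Put

$$v_j=\frac{x^\dagger-p_j}{\|x^\dagger-p_j\|},\qquad\mu_j=\frac{\|x^\dagger-p_j\|^2}{\langle x^\dagger,x^\dagger-p_j\rangle},\qquad M_j=\mu_j\,v_j\otimes v_j+w_j\otimes w_j .$$

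As $[p_\infty,p]\subset T(x^\dagger)$, the numbers $\mu_j$ and their limit $\mu_\infty$ lie in $(0,1)$. Also $M_jx^\dagger=x^\dagger-p_j$.

Consider the following points of $E$:

$$q_j=x^\dagger+\mu_j(p_j-x^\dagger)-M_j\nu_j,\qquad q_j'=x^\dagger-\langle\nu_j,w_j\rangle w_j .$$

They converge to the internal points $x^\dagger+\mu_\infty(p_\infty-x^\dagger)$ and $x^\dagger$, respectively. Fix $j$ so large that both belong to $K$.

Let $\Sigma_0=P-M_j$, where $P$ is the orthogonal projection onto $E+\mathbb R\nu_j$. Then $0\le\Sigma_0\le I$, and its rank is at most 4. The vector $x^\dagger$ is a sum of eigenvectors with eigenvalues $1-\mu_j$ and 1.

On the range of $P$, the iteration for $(\Sigma_0,x^\dagger)$ reads $x^{m+1}=P_K[x^\dagger+M_j(x^m-x^\dagger)]$. Hence $x^1=p_j-\nu_j$, and by induction

$$x^m=q_j'+\mu_j^{m-2}(q_j-q_j')\in K\qquad(m\ge2).$$

The limit is $q_j'\ne x^\dagger$. □

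*Proof of (iii).* We remove the kernel of $\Sigma_0$ in stages, keeping a nonzero error at every stage. Let $r=\|x^\dagger\|$, and let $(b_k)_{k\ge0}$ be dense in $H$.

At stage $k$ we have a finite-rank operator $\Sigma_k$. By Lemma 2, the iterates $x_k^m$ for $(\Sigma_k,x^\dagger)$ converge to a point $x^\dagger+z_k\in K$ with $z_k\in\ker\Sigma_k$. We also have $d_k,\delta_k>0$ such that

$$\|z_k\|\ge2d_k,\qquad\varepsilon(\delta)\le d_k\quad\text{for }\delta\le\delta_k .$$

Part (ii) starts the induction. Since $x^\dagger$ is a fixed point,

$$\|z_k\|\le\|x_k^m-x^\dagger\|\le r\qquad\text{for all }m.\tag{15}$$

**The inductive step.** Move $b_k$ by at most $1/(k+1)$ so that it lies outside $\operatorname{ran}\Sigma_k+\mathbb Rz_k$. Then $z_k$ is not orthogonal to $L=(\operatorname{ran}\Sigma_k+\mathbb Rb_k)^\perp$. By Lemma 2, $\mathcal D\cap L$ contains a plane that is not orthogonal to $z_k$.

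That plane contains unit vectors $u$ for which $\langle u,z_k\rangle$ is positive and arbitrarily small. As $x^\dagger$ is internal, we can choose one such that $z'=\langle u,z_k\rangle u$ satisfies $x^\dagger+z'\in K$. Note that $z'\ne0$ and $z'\perp z_k-z'$.

Let $G\subset\ker\Sigma_k$ be spanned by $z_k-z'$ and the projection of $b_k$ onto $\ker\Sigma_k$. Then $G\perp z'$. Put $d_{k+1}=\|z'\|/4\le\|z_k\|/4$, and choose a corresponding $\delta_{k+1}\le\delta_k/2$. Choose $l_k$ with

$$\|x_k^{l_k}-x^\dagger-z_k\|\le d_{k+1}.$$

Finally, choose $0<\sigma_k\le\sigma_{k-1}/2$, where $\sigma_{-1}=1$, such that

$$2r\,l_k\sigma_k\le d_{k+1},\qquad r\sigma_k\le d_k\delta_{k+1},\qquad r\sqrt{\sigma_k}\le\delta_{k+1}.\tag{16}$$

Set $\Sigma_{k+1}=\Sigma_k+\sigma_kP_G$.

By (A.1), (15) and (16), $x_{k+1}^{l_k}$ is within $2d_{k+1}$ of $x^\dagger+z_k$. The new iteration, started exactly at $x^\dagger+z_k$, has the orbit

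$$x^\dagger+z'+(1-\sigma_k)^m(z_k-z')\in K .$$

Nonexpansiveness gives $\|z_{k+1}-z'\|\le2d_{k+1}$. Hence $\|z_{k+1}\|\ge2d_{k+1}$, which completes the induction.

**The limit operator.** The operator $\Sigma=\lim_k\Sigma_k$ has finite trace and satisfies $0\le\Sigma\le I$ and $\|\Sigma-\Sigma_k\|\le\sigma_k$. Its range contains every $b_k$. The modified sequence $(b_k)$ is still dense, so $\Sigma$ is injective. The two components of $x^\dagger$ remain eigenvectors.

For exact data, suppose that $\delta_{k+1}\le1/m\le\delta_k$. By (A.1) and (16), $\|x^m-x_k^m\|\le m\sigma_kr\le d_k$. Then (15) gives

$$\|x^m-x^\dagger\|\ge d_k\ge\varepsilon(1/m).$$

For noisy data, suppose that $\delta_{k+1}\le\delta\le\delta_k$, and take $y=A(x^\dagger+z_k)$. The noise has norm $\|Az_k\|\le r\sqrt{\sigma_k}\le\delta$.

The points $x_k^m$ are also the iterates for $(\Sigma_k,x^\dagger+z_k)$. Thus for $m\le l_k$ we have $\|x^m-x_k^m\|\le2rm\sigma_k\le d_{k+1}$. For $m\ge l_k$, the iterates stay within $2d_{k+1}$ of their fixed point $x^\dagger+z_k$. In both cases,

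$$\|x^m-x^\dagger\|\ge\|z_k\|-2d_{k+1}\ge\|z_k\|/2\ge\varepsilon(\delta).\qquad\square$$

## Appendix A. Auxiliary results

Let $K$ be closed and convex, and let $F$ be a convex quadratic function with $\gamma_m\|\nabla^2F\|\le1$. The maps $T_m\beta=P_K[\beta-\gamma_m\nabla F(\beta)]$ are nonexpansive and fix every minimizer of $F$ on $K$. In particular, the distance of the iterates $\beta^{m+1}=T_m\beta^m$ from a minimizer never increases. For any sequence $(p^m)$, induction gives

$$\|\beta^m-p^m\|\le\|\beta^0-p^0\|+\sum_{j<m}\|T_jp^j-p^{j+1}\|.\tag{A.1}$$

Lemma 2.3 of Beck and Teboulle (2009) gives, for every $q\in K$,

$$\|\beta^{m+1}-q\|^2\le\|\beta^m-q\|^2-2\gamma_m\big(F(\beta^{m+1})-F(q)\big).\tag{A.2}$$

If $F\ge0$ is a convex quadratic function on $\mathbb R^d$ with a zero in $B_R$, the error bound of Hoffman (1952) gives $c>0$ such that

$$F(\beta)\ge c\operatorname{dist}\big(\beta,\,B_R\cap\{F=0\}\big)^2\qquad(\beta\in B_R).\tag{A.3}$$

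The projection $P_R$ is soft thresholding, $(P_R\beta)_s=\operatorname{sign}(\beta_s)(|\beta_s|-\mu)_+$, where $\mu=\mu(\beta)\ge0$ vanishes on $B_R$ (Daubechies et al. (2008)).

The last lemma adapts a standard construction of quasi-interior points (Borwein and Lewis (1992)). Given a subspace $\mathcal D$, call $x\in K\cap\mathcal D$ *internal* if, for every $u\in\mathcal D$, we have $x+tu\in K$ for all small $|t|$.

Three facts follow from convexity. If $x$ is internal and $p\in K\cap\mathcal D$, then every point of $[x,p)$ is internal. If $E\subset\mathcal D$ is finite-dimensional and contains $x$, then $x$ is interior to $K\cap E$ in $E$. All nearby points of $E$ are then internal too.

**Lemma 2.** *Let $K$ be as in Theorem 3. There is a dense subspace $\mathcal D\subset H$, complete for a stronger norm, such that:*

*(a) the internal points are dense in $K$;*

*(b) $\mathcal D\cap L$ is dense in every closed subspace $L$ of finite codimension;*

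*(c) if $x^\dagger$ is internal and $0\le\Sigma\le I$ has finite rank, the iteration for $(\Sigma,x^\dagger)$ converges in norm to a point of $S=K\cap(x^\dagger+\ker\Sigma)$.*

*Proof.* Let $(k_i)$ be dense in $K$, with $k_1=0$. Choose $\alpha_i>0$ with $\sum\alpha_i=1$ and $\sum\alpha_i\|k_i\|<\infty$, and put $x^\circ=\sum\alpha_ik_i$. The set

$$\{u:\|u\|\le1,\ x^\circ\pm u\in K\}$$

is closed, bounded, convex and symmetric. Its span $\mathcal D$ is therefore a Banach space with this set as unit ball.

For small $|t|$, the point $x^\circ+t(k_i-x^\circ)$ is a countable convex combination of points of $K$. So $k_i-x^\circ\in\mathcal D$ for all $i$. It follows that $\mathcal D$ contains $x^\circ$ and every $k_i$, and hence is dense. The point $x^\circ$ is internal, and the segments $[x^\circ,k_i)$ give (a).

Let $P$ be an orthogonal projection of finite rank. By density $P\mathcal D=\operatorname{ran}P$, so $P$ has a linear right inverse $J:\operatorname{ran}P\to\mathcal D$. The continuous map $I-JP$ sends $\mathcal D$ into $\mathcal D\cap\ker P$ and is the identity on $\ker P$. This proves (b).

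For (c), let $P$ project onto $\operatorname{ran}\Sigma$, and put $u_m=P(x^m-x^\dagger)$. The inequality

$$\|x^{m+1}-x^\dagger\|^2\le\|x^m-x^\dagger\|^2-\langle\Sigma u_m,u_m\rangle$$

shows that $u_m\to0$. Choose $c>0$ such that $x^\dagger+Ju\in K$ whenever $\|u\|\le c$. If $u_m\ne0$, put $t=\|u_m\|/c$. Then

$$\frac{x^m+t\,(x^\dagger-Ju_m/t)}{1+t}$$

belongs to $S$ and is at distance $O(\|u_m\|)$ from $x^m$. Thus $\operatorname{dist}(x^m,S)\to0$. Every point of $S$ is fixed, so $\|x^l-x^m\|\le2\operatorname{dist}(x^m,S)$ for $l\ge m$. This proves (c). □
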